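\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Minimum Expected Release Delay of\\ Sequential Unanimous Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em sequential unanimous mechanism} funds an excludable public project by
going through a list of cost share vectors, each specifying payments and
release times, and adopting the first one that everybody accepts. Guo, Goel,
Wang, Yang and Babar proposed this family as a search space for automated
mechanism design. We determine how small its expected delay can be, for i.i.d.\
types with a positive Lipschitz density on $[0,1]$.

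We first consider the {\em maximum release delay}. Our bounds depend on the
prior through one constant $h>0$, which is $1$ for the uniform distribution.
Under strategy-proofness, a list of length one is optimal, and the expected
delay is at least $1-e^{-h}$ for every number of agents. Suppose instead that
the agents play an individually rational pure equilibrium, and that their
number is unrestricted. Then the optimal expected delay with $m$ vectors is
$(1+o(1))h/\ln m$ for ex post equilibria and $(1+o(1))h/(\ln m\ln\ln m)$ for
Bayes--Nash equilibria. With $n$ agents, reaching the optimal order $1/n$ takes
$2^{\Theta(n)}$ vectors in the first case and $2^{\Omega(n/\ln n)}$ in the
second.

We then consider the {\em total release delay}. As $n$ grows, strategy-proof
lists lose a factor of at most $2$, and this factor is tight over priors. In ex
post equilibrium, lists of polylogarithmic length come within any fixed margin
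of the optimum.
\end{abstract}

\section{Introduction}

In an {\bf excludable} public project problem, a group of agents decides whether
to build a project, who pays for it, and who may use it. Guo {\em et
al.}~\cite{Guo2023} study a version in which exclusion can be temporary. For
example, companies may jointly buy a piece of security information and pass it
to non-payers after a {\bf delay}. The delay gives the agents a reason to pay,
but it also leaves them unprotected. The designer therefore minimizes the {\em
max-delay} (the longest wait) or the {\em sum-delay} (the total wait).

To find good mechanisms by computer, Guo {\em et al.} introduced the {\bf
sequential unanimous mechanisms}. Such a mechanism is a list of proposals, and
it adopts the first proposal that gives every agent nonnegative utility at her
reported type. They optimized the list with a genetic algorithm. As evidence
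that the family is expressive, they sketched in a footnote how a list of
exponential length could imitate any strategy-proof mechanism in an approximate
equilibrium. This leaves two questions. How good is the best strategy-proof
list? If we settle for an equilibrium, how long does the list have to be? The
answers limit every method that searches this family.

We first answer both questions for the expected max-delay. The types are i.i.d.\
with distribution function $F$ and a positive Lipschitz density. The constant
that matters is the smallest average hazard rate,
\[
h=\inf_{0<x<1}\frac{-\ln(1-F(x))}{x}.
\]
With $n$ agents, general strategy-proof mechanisms achieve expected max-delay
$\Theta(1/n)$. For lists of length $m$ we obtain the following bounds, where
equilibria are pure and individually rational.

\begin{center}
\begin{tabular}{l|l|l}
Solution concept & Optimal expected max-delay & Length for delay $O(1/n)$\\ \hline
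Strategy-proofness & at least $1-e^{-h}$ & no length suffices\\
Ex post equilibrium & $(1+o(1))\,h/\ln m$ & $2^{\Theta(n)}$\\
Bayes--Nash equilibrium & $(1+o(1))\,h/(\ln m\ln\ln m)$ & $2^{\Omega(n/\ln n)}$
\end{tabular}
\end{center}

In the first row we find the exact optimum for every $n$, and a single proposal
attains it. In the other two rows, the lower bounds on the delay hold for every
$n$, and the matching constructions use at most $m+1$ agents. The ex post lower
bound also covers sufficiently accurate approximate equilibria. For such
equilibria, the exponential length in the footnote of~\cite{Guo2023} cannot be
avoided.

We next show that the family does much better on the expected sum-delay. We
find the limit of the optimum over strategy-proof lists as $n$ grows. It is at
most twice the unrestricted limit, and the factor $2$ cannot be improved. In ex
post equilibrium, the gap can be made arbitrarily small with lists of
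polylogarithmic length.

\section{Related Research}

Moulin~\cite{Moulin1994} proposed the serial cost sharing mechanism.
Ohseto~\cite{Ohseto2000} characterized strategy-proof mechanisms for the binary
excludable model, under additional axioms, as the largest unanimous mechanisms.
Guo, Yang and Babar~\cite{Guo2020} studied release delays without a prior. The
closest work to ours is Guo {\em et al.}~\cite{Guo2023}, from which we take the
model, the objectives and the mechanism family. They evaluated the family by
simulation for $n=3$ and $n=5$. We are not aware of earlier lower bounds
specific to this family.

Paes Leme, Schneider and Zhang~\cite{PaesLeme2023} showed that nonbossy,
strategy-proof and individually rational single-parameter mechanisms correspond
to lists of price vectors with exceptions. In their setting an agent either
wins or loses. In ours she can be served late, and
Proposition~\ref{prop:structure} shows that a strategy-proof list cannot use
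late service as a threat. Counting the vectors of a list is in the spirit of
the menu size of Hart and Nisan~\cite{Hart2013}.

The principle that an agent's payment is limited by her influence on the outcome
is due to Mailath and Postlewaite~\cite{Mailath1990} and Al-Najjar and
Smorodinsky~\cite{AlNajjar2000}. We combine it with ideas from the analysis of
Boolean functions. A DNF formula with $m$ terms has total influence $O(\log
m)$~\cite{Boppana1997}, with a sharp constant given by Scheder and
Tan~\cite{Scheder2013}. Higher moments of its sensitivity can be bounded through
the switching lemma~\cite{Gopalan2016}. We need a sharp moment bound for lists
with many outcomes and arbitrary acceptance probabilities. We prove it
(Proposition~\ref{prop:moments}) by adapting Razborov's encoding proof of the
switching lemma~\cite{Razborov1995}. Our ex post lower bound uses a derivative
formula of Margulis--Russo type~\cite{Russo1981}. Both equilibrium constructions
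build on the tribes function of Ben-Or and Linial~\cite{BenOr1985}.

\section{Model Description}

We follow~\cite{Guo2023}. The project costs $1$. The types $v_1,\ldots,v_n$ are
i.i.d.\ on $[0,1]$, with distribution function $F$ and a positive Lipschitz
density $f$. Agent $i$ receives a release time $t_i\in[0,1]$, pays $p_i\ge0$,
and has utility $v_i(1-t_i)-p_i$. If the project is built, the payments sum to
$1$. Otherwise $t_i=1$ and $p_i=0$ for all $i$. The max-delay is $\max_it_i$ and
the sum-delay is $\sum_it_i$. We write
\[
H(x)=-\ln(1-F(x)),\quad \omega(x)=\frac{F(x)}{1-F(x)},\quad
h=\inf_{0<x<1}\frac{H(x)}x,\quad r^*=\inf_{0<x<1}\frac{\omega(x)}x .
\]
Both $h$ and $r^*$ are at least $\min f>0$. The prior is fixed in all asymptotic
statements.

\begin{definition}[Sequential Unanimous Mechanisms~\cite{Guo2023}]
The mechanism is a {\bf list} of cost share vectors $j=1,\ldots,m$. Vector $j$
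gives agent $i$ a release time $T_i^j\in[0,1]$ and a payment $B_i^j\ge0$, where
$\sum_iB_i^j=1$. Her {\bf unit price} is $u_i^j=B_i^j/(1-T_i^j)$, taken to be
$0$ if $B_i^j=0$. She accepts vector $j$ if her report is at least $u_i^j$. The
first vector accepted by all agents is implemented. If there is none, the
project is not built.
\end{definition}

Reports lie in $[0,1]$, so we discard vectors with a unit price above $1$. We
represent not building by a last vector with index $\infty$, in which all
release times are $1$ and all payments are $0$. Let $J$ be the index of the
implemented vector, and let $D_j=\max_iT_i^j$. The utility of agent $i$ from
vector $j$ is $(1-T_i^j)(v_i-u_i^j)$.

A list is {\bf strategy-proof} if truthful reporting is a dominant strategy. More
generally, agent $i$ may follow a measurable strategy
$\sigma_i:[0,1]\to[0,1]$. We always impose the individual rationality constraint
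of~\cite{Guo2023}: {\em at every type profile, every agent's utility is
nonnegative}. A strategy profile that satisfies this constraint is
\begin{itemize}
\item an {\bf $\epsilon$-ex post equilibrium} if, at every type profile, no agent
can gain more than $\epsilon$ by changing her report (an {\bf ex post
equilibrium} if $\epsilon=0$);
\item a {\bf Bayes--Nash equilibrium} if no type of any agent can raise her
expected utility by changing her report.
\end{itemize}
Let $\Delta_{EP}(m)$ be the infimum of the expected max-delay over all $n$, all
lists of length at most $m$, and all their ex post equilibria. Define
$\Delta_{BN}(m)$ in the same way for Bayes--Nash equilibria.

For comparison, we recall what general strategy-proof, individually rational and
budget balanced mechanisms achieve. Guo {\em et al.} showed that the expected
sum-delay is at least $r^*$ times the probability of building, and that its
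optimum tends to $r^*$. Hence the expected max-delay $\delta$ satisfies
$n\delta\ge r^*(1-\delta)$, so $\delta=\Omega(1/n)$. The proof of their
Theorem~1, with deadline $C/n$ for a large constant $C$, shows that their single
deadline mechanism achieves $O(1/n)$.

\section{Minimizing Expected Max-Delay}

\subsection{Strategy-Proofness: One Vector Is Optimal}

\begin{theorem}\label{thm:sp}
For every $n$, the minimum expected max-delay over strategy-proof lists of any
length equals
\[
1-\max\Big\{\prod_{i=1}^n(1-F(b_i))\ :\ b_i\ge0,\ \sum_ib_i=1\Big\}.
\]
This value is at least $1-e^{-h}$, and a list of length one attains it.
\end{theorem}

The reason is that a pivotal agent who rejects must be excluded completely.

\begin{proposition}\label{prop:structure}
Consider a strategy-proof list and a report profile at which $J=j$ and
$T_i^j<1$. Fix the reports of the agents other than $i$. Then every report
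$x\ge u_i^j$ of agent $i$ leads to vector $j$, and every report $x<u_i^j$ gives
her release time $1$ and payment $0$.
\end{proposition}

\begin{proof}
As a function of her report, $J$ is a nonincreasing, right-continuous step
function. Each step begins at her unit price in the corresponding vector.
Suppose that at $x>0$ the function jumps from $j'$ to $j''$. Then
$u_i^{j'}<x=u_i^{j''}$. Type $x$ obtains $0$ by reporting truthfully, and
$(1-T_i^{j'})(x-u_i^{j'})$ by reporting slightly less. Strategy-proofness forces
$T_i^{j'}=1$, and hence $B_i^{j'}=0$. So only the last step can give her a
release time below $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Suppose $J=j$ at some profile and $D_j<1$. Raise the reports to $1$, one agent at
a time. By Proposition~\ref{prop:structure}, the outcome remains $j$. At the end
everybody accepts vector $1$, so $j=1$. Therefore the max-delay is $1$ whenever
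vector $1$ is rejected.

Since $u_i^1\ge B_i^1$, vector $1$ is accepted with probability at most
$\prod_i(1-F(B_i^1))$. This proves the lower bound. A single vector with release
times $0$ and the maximizing payments $b_i$ is strategy-proof and attains it.
Finally, $\prod_i(1-F(b_i))=e^{-\sum_iH(b_i)}\le e^{-h}$.
\end{proof}

\begin{example}
We compare Theorem~\ref{thm:sp} with the numerical results of~\cite{Guo2023}.
\begin{itemize}
\item For $U(0,1)$ the optimum is $1-(1-1/n)^n$. This is $0.704$ for $n=3$ and
$0.672$ for $n=5$. Their truthful genetic algorithm reached $0.705$ and $0.677$,
so almost nothing was left to find. For $n=500$ the optimum is $0.632$, while a
single deadline mechanism achieves about $0.01$.
\item Let each type be $0$ or $0.8$ with equal probability. The first paragraph
of the proof does not use the prior. An acceptable vector needs two payers, so
every strategy-proof list has expected max-delay at least $3/4$. Their
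approximately truthful genetic algorithm reached $0.676$ and $0.666$. Lists with
these values cannot be strategy-proof on $[0,1]$.
\end{itemize}
\end{example}

\subsection{Equilibria: Payments Require Threats}

We now fix a list and a strategy profile, and change coordinates so that the
strategies disappear from the notation. Let
\[
a_i^j=-\ln P\big(\sigma_i(v_i)\ge u_i^j\big)\in[0,\infty],\qquad w_j=\sum_ia_i^j .
\]
We call $w_j$ the {\bf width} of vector $j$. The vector is unanimously accepted
with probability $e^{-w_j}$, and $w_\infty=0$.

We say that agent $i$ at {\bf level} $z_i\in[0,\infty)$ accepts vector $j$ if
$z_i\ge a_i^j$. For a level profile $z$, let $J(z)$ be the first unanimously
accepted vector. Let $Z_1,\ldots,Z_n$ be independent exponential variables of
rate $1$. The acceptance events of one agent are nested, so the set of vectors
accepted at level $Z_i$ has the same distribution as the set accepted at report
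$\sigma_i(v_i)$. In particular, the expected max-delay is
\[
\delta=E\big[D_{J(Z)}\big],\qquad\text{and}\qquad P(J(Z)<\infty)\ge1-\delta .
\]
The set accepted at any given level has positive probability, because it does
not change when the level is raised slightly. So every level is {\em realized}
by a type whose report accepts exactly the same vectors.

The {\bf threat} at $z$ measures the delay that follows when one agent rejects
the implemented vector:
\[
\Phi(z)=\sum_i\int_0^{a_i^{J(z)}}D_{J(y,z_{-i})}\,dy\ \le\ w_{J(z)} .
\]
We will also use the immediate fact that
\begin{equation}\label{eq:flat}
J(y,z_{-i})=J(z)\qquad\text{for } a_i^{J(z)}\le y\le z_i .
\end{equation}
Ex post equilibria need a threat at every profile where the project is built.
Bayes--Nash equilibria need it only on average.

\begin{proposition}\label{prop:threatEP}
In an $\epsilon$-ex post equilibrium with $0\le\epsilon\le1$, we have
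$\Phi(z)\ge h(1-3n\sqrt\epsilon)$ whenever $J(z)<\infty$.
\end{proposition}

\begin{proof}
Let $j=J(z)$, and consider an agent $i$ with $B_i^j>0$. Write $u=u_i^j$ and
$a=a_i^j<\infty$. As the payments sum to $1$, it suffices to show
\begin{equation}\label{eq:oneagent}
\int_0^aT_i^{J(y,z_{-i})}\,dy\ \ge\ h\,(B_i^j-3\sqrt\epsilon).
\end{equation}
Fix types of the other agents that realize $z_{-i}$. Let $t(x)$ and $p(x)$ be
the release time and payment of agent $i$ when her type is $x$. For $x\ge0$, let
$c(x)$ be the minimum of $xt+p$ over the finitely many pairs $(t,p)$ that her
reports can produce. The function $c$ is concave, nondecreasing and
$1$-Lipschitz. Also $c(0)=0$, since a report of $0$ pays nothing. The
equilibrium condition is $xt(x)+p(x)\le c(x)+\epsilon$.

Let $x_0=\inf\{x:\sigma_i(x)\ge u\}$. The set is nonempty because $a<\infty$. A
type $x$ in this set obtains either vector $j$ or an earlier vector that she
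rejects at level $z_i$. In both cases her unit price $u'$ is at least $u$.
Individual rationality gives $x\ge u'$, so
$xt(x)+p(x)=xt(x)+u'(1-t(x))\ge u$. By continuity of $c$,
\[
c(x_0)\ge u-\epsilon\ge B_i^j-\epsilon .
\]

Let $t^-(x)=\min_{x'\le x}t(x')$. For $\gamma>0$ and $x'\le x\le1$, concavity
and the equilibrium condition give
\[
c(x+\gamma)-c(x)\le c(x'+\gamma)-c(x')\le\gamma t(x')+\epsilon .
\]
We minimize over $x'$ and integrate over $x\in[0,x_0]$:
\[
\gamma\int_0^{x_0}t^-(x)\,dx+\epsilon\ \ge\
\int_{x_0}^{x_0+\gamma}c-\int_0^\gamma c\ \ge\ \gamma c(x_0)-\frac{\gamma^2}2 .
\]
Taking $\gamma=\sqrt{2\epsilon}$, or $\gamma\to0$ if $\epsilon=0$, we obtain
$\int_0^{x_0}t^-\ge B_i^j-3\sqrt\epsilon$.

For $s\ge0$, the set $\{x<x_0:t^-(x)>s\}$ is an initial interval of $[0,1]$, of
some length $b_s$. Every type in it rejects vector $j$ and waits longer than
$s$. Therefore $Z_i$ falls in $\{y<a:T_i^{J(y,z_{-i})}>s\}$ with probability at
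least $F(b_s)$. A set of Lebesgue measure $\mu$ contains $Z_i$ with probability
at most $1-e^{-\mu}$. So this set has measure at least $H(b_s)\ge hb_s$.
Integrating over $s$ proves~\eqref{eq:oneagent}.
\end{proof}

\begin{proposition}\label{prop:threatBN}
In a Bayes--Nash equilibrium, $E[\Phi(Z)]\ge h(1-\delta)$.
\end{proposition}

\begin{proof}
Fix agent $i$ and let $\tau(y)=E\big[T_i^{J(y,Z_{-i})}\big]$. We first show that
$\tau$ is nonincreasing. Take $y<y'$, and let $G$ be the event that
$J(y,Z_{-i})\ne J(y',Z_{-i})$. We may assume $P(G)>0$. Let $(T,u)$ and $(T',u')$
be her release times and unit prices in these two outcomes. Let $\bar u$ be the
largest unit price that she accepts at level $y$, and let $x$ be a type that
realizes $y'$. On $G$ we have $u\le\bar u<u'\le x$, where the last inequality is
individual rationality. Type $x$ does not gain by imitating level $y$, so
\[
0\le E\Big[\mathbf 1_G\big((1-T')(x-u')-(1-T)(x-u)\big)\Big]
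\le(x-\bar u)\big(\tau(y)-\tau(y')\big).
\]
Thus $\tau(y)\ge\tau(y')$.

Let $\bar t(x)$ and $\bar p(x)$ be the expected release time and payment of type
$x$. Individual rationality gives $\bar p(0)=0$. By Myerson's
characterization~\cite{Myerson1981}, $\bar t$ is nonincreasing and
$\bar p(x)=\int_0^x(\bar t(s)-\bar t(x))\,ds$.

The variable $H(v_i)$ is exponential of rate $1$. So $\bar t(v_i)$ and
$\tau(H(v_i))$ have the same distribution. Both are nonincreasing in $v_i$, so
they agree almost surely. The integrand in Myerson's formula is nonnegative and
nonincreasing, and $H(s)\ge hs$. Hence, for almost every $x$,
\[
h\,\bar p(x)\le\int_0^x(\bar t(s)-\bar t(x))\,dH(s)
=\int_0^{H(x)}\big(\tau(y)-\tau(H(x))\big)\,dy .
\]
Taking expectations and using~\eqref{eq:flat},
\[
h\,E[p_i]\le E\int_0^{Z_i}\Big(T_i^{J(y,Z_{-i})}-T_i^{J(Z)}\Big)dy
\le E\int_0^{a_i^{J(Z)}}D_{J(y,Z_{-i})}\,dy .
\]
Now sum over $i$. The expected total payment is $P(J(Z)<\infty)\ge1-\delta$.
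\end{proof}

\subsection{Ex Post Equilibria: Optimal Delay for a Given Length}

\begin{theorem}\label{thm:ep}
As $m\to\infty$, we have $\Delta_{EP}(m)=(1+o(1))\,h/\ln m$. For every fixed
$\alpha>0$, this delay can be achieved with at most $m^\alpha$ agents.
\end{theorem}

Proposition~\ref{prop:lowerEP} gives the lower bound, and
Proposition~\ref{prop:upperEP} gives the construction.

\begin{proposition}\label{prop:lowerEP}
Every $\epsilon$-ex post equilibrium of a list of length at most $m$ has expected
max-delay at least $(1-3n\sqrt\epsilon-o(1))\,h/\ln m$. The $o(1)$ term depends
only on $m$ and $h$.
\end{proposition}

\begin{proof}
Write $L=\ln m$. We may assume $3n\sqrt\epsilon<1$ and $\delta\le h/L$.
Proposition~\ref{prop:threatEP} holds at every level profile, so we can average
it under other distributions. Let $E_\lambda$ denote expectation when the $Z_i$
are independent exponentials of rate $\lambda$. Let
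$\varphi(\lambda)=E_\lambda[D_{J(Z)}]$, so that $\varphi(1)=\delta$.

For a bounded step function $G$ of one level,
\[
\frac{d}{d\lambda}E_\lambda[G(Z_i)]
=\int_0^\infty G(y)(1-\lambda y)e^{-\lambda y}dy
=E_\lambda\int_0^{Z_i}\big(G(y)-G(Z_i)\big)dy .
\]
Applying this to each coordinate and using~\eqref{eq:flat}, we get
\begin{equation}\label{eq:russo}
\varphi'(\lambda)=E_\lambda[\Phi(Z)]-E_\lambda\big[w_{J(Z)}D_{J(Z)}\big].
\end{equation}
Let $\eta=L^{-1/2}$ and $W=(L+3\ln L)/(1-\eta)$, and consider
$\lambda\in[1-\eta,1]$. Lowering the rate raises the levels, so the project is
still built with probability at least $1-\delta$. The first expectation
in~\eqref{eq:russo} is therefore at least $h(1-3n\sqrt\epsilon)(1-\delta)$.

Vector $j$ is implemented with probability at most $e^{-\lambda w_j}$. For large
$m$, the function $we^{-(1-\eta)w}$ decreases on $w\ge W$. So the second
expectation is at most
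\[
W\varphi(\lambda)+mWe^{-(1-\eta)W}=W\varphi(\lambda)+W/L^3 .
\]
Hence $\varphi'+W\varphi\ge A$ on $[1-\eta,1]$, where
\[
A=h(1-3n\sqrt\epsilon)(1-\delta)-W/L^3=h(1-3n\sqrt\epsilon)-o(1).
\]
Multiply by $e^{W\lambda}$ and integrate over this interval. Since
$\varphi(1-\eta)\ge0$, we obtain $\delta\ge A(1-e^{-\eta W})/W$. The claim
follows because $\eta W\to\infty$ and $W=(1+o(1))L$.
\end{proof}

\begin{definition}[Two-Part Lists]
Take a threshold $\theta\in(0,1)$, an ordered collection of $M$ disjoint groups
of $k$ agents each, and an integer $2\le\ell\le M$ with $(\ell-1)k\theta\ge1$.
Let $d=1/(\ell k\theta)$.
\begin{itemize}
\item The first part of the list has one vector for each set of $\ell$ groups, in
lexicographic order. The members of these groups pay $1/(\ell k)$ and have
release time $0$. The members of unchosen groups that precede the last chosen
group have release time $d$. All remaining agents have release time $0$.
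\item The second part has one vector for each set of $\ell-1$ groups. The members
of these groups pay $1/((\ell-1)k)$ and have release time
$1-1/((\ell-1)k\theta)$. All other agents have release time $d$.
\end{itemize}
The length is $\binom M\ell+\binom M{\ell-1}=\binom{M+1}\ell$.
\end{definition}

Under the {\bf threshold strategy}, an agent reports her type if it is at least
$\theta$, and reports $0$ otherwise. A group is {\bf willing} if all its members
have types at least $\theta$. This happens with probability $q=e^{-kH(\theta)}$.

\begin{proposition}\label{prop:upperEP}
The threshold strategies form an ex post equilibrium of a two-part list. The
max-delay is at most $d$ whenever at least $\ell$ groups are willing.
\end{proposition}

\begin{proof}
The positive unit prices are $\theta d\le\theta$ in the first part and $\theta$
in the second. So the first $\ell$ willing groups pay if they exist, which gives
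the delay bound.

An agent's report can matter only if she belongs to a group whose other members
all have types at least $\theta$. In that case, let $N$ be the number of other
willing groups.
\begin{itemize}
\item If $N<\ell-2$, or if at least $\ell$ willing groups precede hers, her
report does not matter.
\item If $N=\ell-2$, she either buys at unit price $\theta$ or receives nothing.
\item In the remaining case, she either pays $\theta d$ for release time $0$ or
pays nothing for release time $d$.
\end{itemize}
Whenever she has a choice, paying is optimal for types at least $\theta$ and not
paying is optimal for lower types. Reporting $0$ gives nonnegative utility, so
individual rationality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ep}]
The lower bound is Proposition~\ref{prop:lowerEP} with $\epsilon=0$. For the
upper bound, fix $\theta$ and an integer $\ell>\max\{1,1/\alpha\}$. Let
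$M=\lceil k/q\rceil$, and take the largest $k$ with $(M+1)^\ell\le m$. Then
$\ell kH(\theta)=(1-o(1))\ln m$, and the number of agents $kM$ is at most
$m^\alpha$ for large $m$.

The number of willing groups is binomial with mean at least $k$, so it is below
$\ell$ with probability $e^{-\Omega(k)}$. The expected max-delay is at most
\[
\frac1{\ell k\theta}+e^{-\Omega(k)}=(1+o(1))\frac{H(\theta)}{\theta\ln m}.
\]
We can choose $\theta$ with $H(\theta)/\theta$ arbitrarily close to $h$.
\end{proof}

\subsection{Bayes--Nash Equilibria: Optimal Delay for a Given Length}

When the threat is needed only on average, the designer can concentrate the
delay on rare profiles at which unusually many agents are pivotal. This saves
exactly a factor of $\ln\ln m$.

\begin{theorem}\label{thm:bn}
As $m\to\infty$, we have $\Delta_{BN}(m)=(1+o(1))\,h/(\ln m\ln\ln m)$. This delay
can be achieved with at most $m+1$ agents.
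\end{theorem}

The theorem follows from Propositions~\ref{prop:lowerBN}
and~\ref{prop:upperBN}. We begin by bounding how many rejections can be pivotal
at the same time.

Take a Poisson process of unit rate on $\{1,\ldots,n\}\times[0,\infty)$, and let
$Z_i$ be its first point on line $i$. The set $A_j=\{(i,y):y<a_i^j\}$ has measure
$w_j$. Vector $j$ is unanimously accepted exactly when $A_j$ contains no point.
We ignore vectors of infinite width, which are almost surely rejected. Let $\Pi$
be the finite set of points in the union of the remaining $A_j$, and write
$J(\Pi)$ for the implemented vector. We use the Mecke
equation~\cite[Chapter~4]{Last2017}: for nonnegative measurable $G$,
\begin{equation}\label{eq:mecke}
E\sum_{\substack{\xi_1,\ldots,\xi_k\in\Pi\\ \text{distinct}}}
G\big(\Pi\setminus\{\xi_1,\ldots,\xi_k\};\xi_1,\ldots,\xi_k\big)
=E\int G(\Pi;\xi_1,\ldots,\xi_k)\,d\xi_1\cdots d\xi_k .
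\end{equation}
Given $W>0$, call a vector {\bf narrow} if its width is at most $W$. Call a point
$\xi\in\Pi$ {\bf critical} if $J(\Pi\setminus\{\xi\})$ is narrow and earlier than
$J(\Pi)$. Let $S$ be the number of critical points.

\begin{proposition}\label{prop:moments}
For every $k\ge1$, we have $E\binom Sk\le W^k$.
\end{proposition}

\begin{proof}
For a finite point set $X$, let $N(X)$ be the first narrow vector $j$ with
$A_j\cap X=\emptyset$. It exists because vector $\infty$ is narrow.

Choose $k$ critical points and remove them from $\Pi$. We put them back one at a
time. Suppose the current set $X$ still lacks a chosen point $\xi$. The narrow
vector $J(\Pi\setminus\{\xi\})$ is accepted at $X$, so $N(X)<J(\Pi)$. Thus $N(X)$
is rejected at $\Pi$, and $A_{N(X)}$ contains one of the missing points. We put
that point back next.

So every set of $k$ critical points has an ordering $\xi_1,\ldots,\xi_k$ with
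$\xi_s\in A_{N(\Pi\setminus\{\xi_s,\ldots,\xi_k\})}$ for all $s$.
By~\eqref{eq:mecke}, the expected number of tuples with this property is
\[
E\int\prod_{s=1}^k
\mathbf 1\big[\xi_s\in A_{N(\Pi\cup\{\xi_1,\ldots,\xi_{s-1}\})}\big]
\,d\xi_k\cdots d\xi_1 .
\]
Integrating in the order $\xi_k,\ldots,\xi_1$, each variable contributes a factor
of at most $W$.
\end{proof}

\begin{proposition}\label{prop:lowerBN}
Fix $0<c<1$. For all large $m$ and every $n$, every Bayes--Nash equilibrium of a
list of length at most $m$ has expected max-delay above $ch/(\ln m\ln\ln m)$.
\end{proposition}

\begin{proof}
Let $L=\ln m$ and $W=L+3\ln L$. Suppose that $\delta\le ch/(L\ln L)$.

In terms of the Poisson process,
$\Phi=\int_{A_{J(\Pi)}}D_{J(\Pi\cup\{\xi\})}\,d\xi$. Moreover,
$\xi\in A_{J(\Pi)}$ holds exactly when $J(\Pi)<J(\Pi\cup\{\xi\})$.
By~\eqref{eq:mecke} with $k=1$, the event that $J(\Pi)$ is narrow therefore
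contributes $E[D_{J(\Pi)}S]$ to $E[\Phi]$. Since $\Phi\le w_{J(\Pi)}$, its
complement contributes at most $mWe^{-W}=W/L^3$.
Proposition~\ref{prop:threatBN} gives
\begin{equation}\label{eq:DS}
E[D_{J(\Pi)}S]\ \ge\ h(1-\delta)-W/L^3=h-o(1).
\end{equation}
In particular, $\delta>0$.

Let $\eta=1/\ln L$ and $\gamma=(1-\eta)/W$. By Proposition~\ref{prop:moments},
\[
E\big[(1+\gamma)^S\big]\le\sum_{k\ge0}(\gamma W)^k=1/\eta .
\]
We apply Jensen's inequality under the probability measure with density
$D_{J(\Pi)}/\delta$. As $D_j\le1$, this yields
\[
E[D_{J(\Pi)}S]\ \le\ \frac{\delta\ln(1/(\eta\delta))}{\ln(1+\gamma)} .
\]
For large $m$, the right-hand side is increasing in $\delta\in(0,1]$. At
$\delta=ch/(L\ln L)$ it equals $ch+o(1)$. This contradicts~\eqref{eq:DS}.
\end{proof}

For the construction, we let the first willing group pay and serve the other
groups at once. A group pays because otherwise the project might fail. With a
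fixed order of groups, the early groups would pay too often for this risk to
motivate them. We therefore use the type of one extra agent to rotate the order.

\begin{definition}[Rotating Lists]
There are $M$ groups $g=0,\ldots,M-1$ of $k$ agents each, where $k$ divides $M$,
and one further agent called the {\bf selector}. Each group has a correction
$e_g\in[0,1)$. For $c=0,\ldots,k-1$, let $x_c=F^{-1}(c/k)$ and
$\beta_c=(x_1+\cdots+x_c)/k^3$.

The list consists of blocks $c=k-1,\ldots,0$, in this order. Block $c$ has one
vector for each group, in cyclic order starting from group $cM/k$. In the vector
of group $g$:
\begin{itemize}
\item the selector pays $\beta_c$ and has release time $(k-1-c)/k^3$;
\item each member of $g$ pays $(1-\beta_c)/k$ and has release time
$1-(1-\beta_c)(1-e_g)$;
\item everybody else pays nothing and has release time $0$.
\end{itemize}
The length is $kM$, and there are $kM+1$ agents.
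\end{definition}

\begin{proposition}\label{prop:upperBN}
Fix $\theta\in(0,1)$. For all large $m$, some rotating list of length at most $m$
has a Bayes--Nash equilibrium with expected max-delay at most
$(1+o(1))H(\theta)/(\theta\ln m\ln\ln m)$.
\end{proposition}

\begin{proof}
For large $k$, let $q=e^{-kH(\theta)}$, and define $\Lambda>1$ and $M$ by
\[
\Lambda e^{-\Lambda}=\frac{1+k^{-1/2}}{k\theta},\qquad
M=k\Big\lceil\frac{\Lambda}{kq}\Big\rceil .
\]
Then $\Lambda=(1+o(1))\ln k$ and $Mq=\Lambda+O(kq)$. Both $(1-q)^M$ and
$(1-q)^{M-1}$ equal $e^{-\Lambda}(1+O(kq))$, and $kq$ is exponentially small.

{\em The corrections.} Draw a block $c$ uniformly, independently of the groups'
types. Let $G_g$ be the event that no willing group precedes $g$ in block $c$.
Let $\rho_g=P(G_g)$ and $\pi_g=E[(1-\beta_c)\mathbf 1_{G_g}]$, so that
$(1-k^{-2})\rho_g\le\pi_g\le\rho_g$. We set
\begin{equation}\label{eq:eg}
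e_g=\frac{(1-q)^{M-1}-\rho_g+\pi_g}{\pi_g}-\frac1{k\theta}.
\end{equation}
The number of groups preceding $g$ is uniform on
$\{b,\,b+M/k,\ldots,b+(k-1)M/k\}$, where $b=g\bmod(M/k)$. So any two of the
$\rho_g$ are within a factor $(1-q)^{M/k}=1-O(\Lambda/k)$ of each other. Their
average is $(1-(1-q)^M)/(Mq)=(1+O(1/k))/\Lambda$. Hence, uniformly in $g$,
\[
\pi_g=\frac{1+O(\Lambda/k)}{\Lambda},\qquad
e_g=\Lambda e^{-\Lambda}-\frac1{k\theta}+O\Big(\frac\Lambda{k^2}\Big)
=(1+o(1))\frac{k^{-3/2}}\theta .
\]
In particular, $e_g\in(0,1)$ for large $k$.

{\em The group members.} They use the threshold strategy. A member of $g$ has
only one positive unit price, $1/(k(1-e_g))$, which is below $\theta$ for large
$k$. So she accepts either all or none of her group's vectors, and her strategy
is individually rational. We check its optimality below.

{\em The selector.} Passing from block $c-1$ to block $c$ gives her $k^{-3}$ more
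time at an extra cost of $x_ck^{-3}$. So her terms in block $c$ are the best for
types in $[x_c,x_{c+1}]$, where $x_k=1$. Her unit price is $0$ in block $0$. In
block $c\ge1$ it is a strict weighted average of her unit price in block $c-1$
and $x_c$. By induction it is at most $x_c$ and strictly increasing in $c$.

She reports the unit price of her best block $c$, and thereby accepts exactly
the blocks $c,\ldots,0$. The project is built if and only if some group is
willing, whatever she reports. In that case the first willing group of block $c$
pays. Her strategy is therefore optimal. It is individually rational because
block $0$ is free for her. The selected block is uniform, as assumed
in~\eqref{eq:eg}.

{\em Optimality for the group members.} The report of a member of $g$ matters
only if the rest of her group accepts, so we condition on this. If she rejects,
her expected consumption time is $1-(1-q)^{M-1}$. If she accepts, it is
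$1-\rho_g+\pi_g(1-e_g)$, and her expected payment is $\pi_g/k$.
By~\eqref{eq:eg}, type $x$ gains $(x/\theta-1)\pi_g/k$ from accepting. So the
threshold strategy is optimal.

{\em The delay.} If some group is willing, every release time is $O(k^{-3/2})$.
The expected max-delay is thus at most
\[
(1-q)^M+O(k^{-3/2})=\frac{1+o(1)}{k\theta\ln k}.
\]
Finally, $\ln(kM)=kH(\theta)+O(\ln k)$. The largest $k$ with $kM\le m$ satisfies
$k=(1+o(1))\ln m/H(\theta)$, which gives the stated bound.
\end{proof}

We can now say how long a list must be to compete with the single deadline
mechanism.

\begin{corollary}
Consider lists for $n$ agents with expected max-delay $O(1/n)$.
\begin{itemize}
\item In $\epsilon$-ex post equilibrium with $\epsilon\le1/(36n^2)$, the length
must be $2^{\Omega(n)}$. Length $2^{n+1}$ suffices, even for $\epsilon=0$.
\item In Bayes--Nash equilibrium, the length must be $2^{\Omega(n/\ln n)}$.
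\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds follow from Propositions~\ref{prop:lowerEP}
and~\ref{prop:lowerBN}. For the upper bound, take a two-part list with
$\theta=F^{-1}(1/2)$, $k=1$, $M=n$ and $\ell=\lceil n/4\rceil$. Then $d=O(1/n)$,
and fewer than $\ell$ agents are willing with probability $e^{-\Omega(n)}$.
\end{proof}

\section{Minimizing Expected Sum-Delay}

Excluding one agent completely is the worst possible outcome for the max-delay,
but it adds only $1$ to the sum-delay. Proposition~\ref{prop:structure} is
therefore much less costly for this objective. Define
\[
s^*=\inf\Big\{\sum_{s=1}^k\omega(b_s)\ :\ k\ge2,\ b_s\in(0,1),\
\sum_{s=1}^kb_s=1\Big\}.
\]

\begin{theorem}\label{thm:sum}
As $n\to\infty$, the optimal expected sum-delay of strategy-proof lists tends to
$s^*$. We have $r^*\le s^*\le2r^*$, and the supremum of $s^*/r^*$ over priors is
$2$.
\end{theorem}

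\begin{proof}
{\em Lower bound.} Fix the types of the agents other than $i$, and suppose that
some report makes her pay $B>0$ at unit price $u$. By
Proposition~\ref{prop:structure}, she pays $B$ with probability $1-F(u)$.
Otherwise she pays nothing and is excluded. If $u<1$, her expected delay is at
least
\[
F(u)=(1-F(u))\,\omega(u)\ge(1-F(u))\,\omega(B).
\]
If $u=1$, or if no report makes her pay, then $p_i=0$ almost surely. Hence
$E[t_i]\ge E[\omega(p_i)]$. Let $\mathit{Fail}$ be the probability of not
building. Summing over $i$, the expected sum-delay is at least
$s^*(1-\mathit{Fail})$. It is also at least $n\cdot\mathit{Fail}$, so it is at
least $s^*n/(n+s^*)$.

{\em Upper bound.} Fix shares $b_1,\ldots,b_k$ as in the definition of $s^*$, and
form $k$ ordered pools of $\lfloor n/k\rfloor$ agents. The list has one vector
for each choice of one payer per pool, in lexicographic order. The payer of pool
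$s$ pays $b_s$. Agents who precede the payer of their pool have release time $1$,
and all others have release time $0$.

This list selects the first accepting agent of each pool. Given the other
reports, either an agent's report does not matter, or she chooses between the
whole project at price $b_s$ and nothing. So the list is strategy-proof. The
expected number of rejections before the first acceptance in pool $s$ is at most
$\omega(b_s)$. The expected sum-delay is at most
\[
\sum_s\omega(b_s)+n\sum_sF(b_s)^{\lfloor n/k\rfloor}=\sum_s\omega(b_s)+o(1).
\]

{\em The ratio.} Since $\omega(b)\ge r^*b$, we have $s^*\ge r^*$. For
$x\in(0,1)$, splitting the cost into $\lceil1/x\rceil$ equal shares gives
$s^*\le\lceil1/x\rceil\,\omega(x)\le2\omega(x)/x$. Thus $s^*\le2r^*$.

For $0<\eta\le1/8$, choose a positive Lipschitz density such that $F$ is concave
on $[0,\eta^2]$ and
\[
F(\eta^2)=\tfrac12,\qquad F(1-\eta)=\tfrac12+\eta,\qquad F(1-\eta/2)=\tfrac23 .
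\]
Consider any split of the cost. If two shares are at least $\eta^2$, or one
share is at least $1-\eta/2$, then $\sum_s\omega(b_s)\ge2$. Otherwise the shares
below $\eta^2$ add up to at least $\eta/2$. Each of them satisfies
$\omega(b)\ge F(b)\ge b/(2\eta^2)$, so the sum is at least $1/(4\eta)\ge2$.
Hence $s^*\ge2$. On the other hand, $r^*\le\omega(1-\eta)/(1-\eta)$, which tends
to $1$ as $\eta\to0$.
\end{proof}

In equilibrium, short lists close this gap.

\begin{proposition}
For every fixed $\gamma>0$ and all large $n$, some list of length
$(\ln n)^{O(1)}$ has an ex post equilibrium with expected sum-delay at most
$r^*+\gamma$. The exponent depends on $\gamma$ and the prior.
\end{proposition}

\begin{proof}
Choose $\theta$ with $\omega(\theta)/\theta<r^*+\gamma$. Take the two-part list
with $k=1$, $\ell=\lceil1/\theta\rceil+1$ and $M=\lceil C\ln n\rceil$. Its length
is at most $(M+1)^\ell$. For a large constant $C$, fewer than $\ell$ of the $M$
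agents are willing with probability $o(1/n)$. Otherwise, only the unwilling
agents before the $\ell$-th willing agent are delayed. Their expected number is
at most $\ell\,\omega(\theta)$, and each waits $1/(\ell\theta)$. The expected
sum-delay is at most $\omega(\theta)/\theta+o(1)$.
\end{proof}

\section{Conclusion and Future Work}

We determined how far optimization within the sequential unanimous mechanisms
can go under an i.i.d.\ prior with a positive Lipschitz density. For the
expected max-delay, no strategy-proof list improves on a single proposal.
Individually rational pure equilibria allow the delay to vanish, but only at the
rate $h/\ln m$ (ex post) or $h/(\ln m\ln\ln m)$ (Bayes--Nash). For the expected
sum-delay, strategy-proof lists asymptotically lose a factor of at most $2$, and
this is tight over priors.

Several questions remain. Our Bayes--Nash construction uses about as many agents
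as vectors, so we do not know whether length $2^{O(n/\ln n)}$ is enough for delay
$O(1/n)$. Our Bayes--Nash lower bound relies on individual rationality at every
type profile, and it does not cover equilibria in which agents risk a loss.
Finally, the single deadline mechanism has only one parameter, yet matching its
max-delay takes a very long list. It would be useful to find a search space for
automated design that describes such mechanisms concisely and in which
strategy-proofness is easy to check.

\end{document}
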